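\documentclass[11pt]{amsart}
\usepackage[top=1.2in, bottom=1.2in, left=1.3in, right=1.3in]{geometry}
\usepackage{amsfonts, amssymb, amsmath, enumerate}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Def}{def}
\def \P {\mathbb{P}}
\def \Q {\mathbb{Q}}
\def \R {\mathbb{R}}
\def \Z {\mathbb{Z}}
\def \T {\mathbb{T}}
\def \EE {\mathcal{E}}
\def \ZZ {\mathcal{Z}}
\def \e {\varepsilon}
\newcommand{\etc}{,\ldots,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Zero blocks and large deviations for the rank]{Zero blocks and large deviations for the rank of an inhomogeneous random matrix}
\author{Claude}
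\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A$ be an $m\times n$ matrix with independent real entries, and assume that the atoms of the entry $(i,j)$ have mass at most $1-w_{ij}$. Let $\kappa$ be the least total weight $\sum w_{ij}$ of a block whose vanishing forces $\rank(A)\le r$. We prove that
\[
\P(\rank(A)\le r)\le \exp(-c\kappa+Cm)
\]
with absolute constants and with no assumptions on the weights. If $\max w_{ij}\to0$ and $\kappa/m\to\infty$, the exponent improves to $-(1-o(1))\kappa$. This is the exact rate when the entries vanish with probabilities $1-w_{ij}$.

For square matrices whose weights have all row and column sums equal to $D\ge C\log n$, we bound the probability of corank at least $k$ by $\exp(-ckD)$ for every $k\ge1$, provided that $D\ge C\sqrt n$ or that the weighted graph has edge connectivity at least $C\log n$.
\end{abstract}

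\maketitle

\section{Introduction}

Koml\'os \cite{Komlos} showed that an $n\times n$ matrix of independent fair bits is invertible with probability tending to one. Kahn, Koml\'os and Szemer\'edi \cite{KKS} proved that the exceptional probability is exponentially small, and Tikhomirov \cite{Tikh} found the exponent. For sign matrices, the precise asymptotics were obtained by Hu, Song and Wu \cite{HSW}.

A larger rank deficiency is a super-exponentially rare event. Rudelson \cite{Rud} proved that a matrix with i.i.d.\ non-constant subgaussian entries satisfies
\begin{equation}\label{eq: classical}
\P(\rank(A)\le n-k)\le \exp(-ckn)
\end{equation}
for $k\le c\sqrt n$. Hunter, Kwan, Sauermann and Sawhney \cite{HKSS} proved \eqref{eq: classical} for sign matrices and all $k$. Polavarapu \cite{Pol} extended their theorem to independent entries whose atoms are uniformly bounded away from one, and Liang, Shi, Yu and Yu \cite{LSYY} treated random signs on a dense random regular digraph. For Bernoulli$(p)$ entries with a fixed $p\le 1/2$, the sharp rate $(1-p+o(1))^{kn}$ was found by Jain, Sah and Sawhney \cite{JSS} for fixed $k$, and by Song and Wang \cite{SW} for $k=o(\sqrt{\log n})$.

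The exponent $kn$ counts the entries in $k$ rows. It cannot persist when the randomness is spread unevenly, as it is in band, triangular or sparse matrices. The purpose of this paper is to find what replaces it for a general matrix with independent entries.

Let $A=(a_{ij})$ be an $m\times n$ matrix with independent real entries. We call $w=(w_{ij})\in[0,1]^{m\times n}$ a \emph{profile} of $A$ if
\[
\P(a_{ij}=z)\le 1-w_{ij}\qquad\text{for all } i,j \text{ and all } z\in\R .
\]
Entries of weight zero are unrestricted, and may be deterministic. Write $w(I,J)=\sum_{i\in I,j\in J}w_{ij}$. If $A$ vanishes on a block $I\times J$, its rank is at most $(m-|I|)+(n-|J|)$. The cheapest way to force rank at most $r$ by a zero block therefore has weight
\[
\kappa(r)=\min\{w(I,J):\ (m-|I|)+(n-|J|)\le r\}.
\]
The rank can also drop through cancellations among nonzero entries. Our main result shows that in the super-exponential range, cancellations are never substantially cheaper than zero blocks.

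\begin{theorem}\label{thm: main}
Let $A$ be an $m\times n$ matrix with independent real entries and profile $w$, and let $r\ge0$ be an integer. Then
\begin{equation}\label{eq: main1}
\P(\rank(A)\le r)\le 16^m\exp\big(-\kappa(r)/1600\big).
\end{equation}
If $w_{ij}\le p$ for all $i,j$, then for every integer $L\ge2$,
\begin{equation}\label{eq: main2}
\P(\rank(A)\le r)\le L^{2m}\exp\Big(-\Big(1-5\sqrt p-\frac2L\Big)\kappa(r)\Big).
\end{equation}
\end{theorem}

By transposition, $m$ can be replaced with $\min(m,n)$. When zero is the heaviest atom of each entry, the theorem has a matching lower bound.

\begin{corollary}\label{cor: LDP}
Assume in addition that $\P(a_{ij}=0)=1-w_{ij}\ge 1/2$ for all $i,j$. If $\kappa(r)\ge Cm$, then
\[
c\,\kappa(r)\le-\log\P(\rank(A)\le r)\le 2\kappa(r).
\]
Along any sequence of such matrices and ranks with $\max w_{ij}\to0$ and $\kappa(r)/m\to\infty$,
\[
\log\P(\rank(A)\le r)=-(1+o(1))\,\kappa(r).
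\]
\end{corollary}

This identifies the large deviation rate of the rank for every sparse profile. For instance, place Bernoulli$(p)$ variables with $p\to0$ on the edges of any $d$-regular bipartite graph with $n+n$ vertices, and zeros elsewhere. Then $\kappa(n-k)=pdk$. Thus corank at least $k$ has probability $\exp(-(1+o(1))pdk)$ whenever $pdk\gg n$, whatever the graph is. For an upper triangular Bernoulli$(p)$ matrix, $\kappa(n-k)=pk(k+1)/2$, and the probability is $\exp(-(1+o(1))pk^2/2)$ whenever $pk^2\gg n$.

\begin{remark}
The factor exponential in $m$ cannot be dropped. A diagonal $n\times n$ matrix of fair bits has rank at most $n/2$ with probability at least $1/2$, while the corresponding $\kappa$ is of order $n$. We also stress that the sharp constant is obtained only for $\max w_{ij}\to0$. For dense entries we get the order of the exponent, and for entries which never vanish, such as signs, we claim only upper bounds.
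\end{remark}

For regular profiles we can go below the super-exponential range. View $w$ as a weighted bipartite graph on the rows and columns. Its \emph{edge connectivity} is the least weight of the edges leaving a nonempty proper set of vertices.

\begin{theorem}\label{thm: regular}
Let $n\ge2$, and let $A$ be an $n\times n$ matrix with independent real entries. Assume that $A$ has a profile $w$ with all row and column sums equal to $D\ge C\log n$. Then
\[
\P(\rank(A)\le n-k)\le\exp(-ckD)
\]
for an integer $k\in[1,n]$ in each of the following cases:
\begin{enumerate}[(a)]
\item $k\ge Cn/D^2$, which covers all $k$ if $D\ge\sqrt{Cn}$;
\item the edge connectivity of $w$ is at least $C\log n$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor: band}
Let $1\le b<n$, and let $A$ be an $n\times n$ matrix with independent real entries. Assume that the atoms of the entries with $|i-j|\le b$ have mass at most $1-p$, and that $pb\ge C\log n$. Then for all $k\in[n]$,
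\[
\P(\rank(A)\le n-k)\le\exp(-cpkb).
\]
\end{corollary}

For Bernoulli$(p)$ band matrices with $p\le1/2$, zero rows show that both the exponent and the condition on $pb$ are optimal up to constants. Taking $b=n-1$ recovers \eqref{eq: classical} for all $k$ and large $n$. The invertibility of band matrices with discrete entries was studied earlier by Han \cite{Han}.

\begin{remark}
Some hypothesis beyond regularity is needed in Theorem \ref{thm: regular}, as a construction of Goel, Kapralov and Khanna shows (see \cite{GKK,GLS}). Take $K_{d,d-1}$ and $K_{d-1,d}$, and join their vertices of degree $d-1$ by $d$ disjoint chains. Each chain consists of $\ell$ copies of $K_{d,d}$ with one edge removed, linked by $\ell+1$ single edges. The graph is $d$-regular, and $n=2d-1+\ell d^2$. A matrix of fair bits on this graph is singular if a linking entry vanishes in every chain. This has probability $(1-2^{-\ell-1})^d$, which exceeds $e^{-cd}$ for a large constant $\ell$.
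\end{remark}

One motivation for \eqref{eq: classical} in \cite{Rud} was a question of Feige and Lellouche \cite{FL} from quantitative group testing. It concerns the minimal rank of the square submatrices of a wide random matrix. Theorem \ref{thm: main} gives the asymptotics of the largest corank of these submatrices for sparse tests (see Lemma \ref{lem: submatrices}).

\section{Notation and the outline of the proof}

\subsection{Notation}
We write $[n]=\{1\etc n\}$ and $\T=\R/2\pi\Z$. The standard basis of $\R^n$ is $e_1\etc e_n$, and $\R^S=\Span(e_j: j\in S)$. A set $J\subset[n]$ is \emph{independent}, or a \emph{basis}, \emph{modulo} a subspace $V$ if the vectors $(e_j)_{j\in J}$ have this property in $\R^n/V$. We abbreviate $w(\{i\},J)$ to $w(i,J)$, and similarly for columns. The \emph{nullity} of a family of vectors is its size minus its rank. The letters $c,C$ denote positive absolute constants.

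\subsection{Outline of the proof}
With all other rows fixed, the event $\rank(A)\le r$ is either impossible or says that the remaining row lies in a subspace. Hence rows can be replaced, one at a time, by random vectors which are more likely to lie in every subspace. Comparison with lazier rows goes back to \cite{KKS}, and a row-by-row version was used for the permanent in \cite{HKS}. We replace each entry with a continuous time random walk jumping at rate $w_{ij}$, and study the resulting matrix as a function of time.

The analytic input is Lemma \ref{lem: doubling}. It says that the probability that row $i$ lies in $V$ decays at rate at least about $w(i,J)$, for any $J$ independent modulo $V$. This is a weighted and infinitesimal form of the relative anticoncentration inequality of \cite{HKSS}. We give a different proof, which yields a constant tending to one for small weights.

Let $W$ be the set of rows taking part in linear relations, and let $J$ be a basis modulo their span. The block $W\times J$ has exactly the size appearing in the definition of $\kappa$. Summing the decay rates over $W$ should therefore give the rate $\kappa$. The obstacle is that the relevant subspace $V$ is spanned by \emph{all} rows, and the rows outside $W$ may destroy the independence of the heavy columns of $J$. In Section \ref{sec: arbitrary} we discard most rows at random. Keeping $W$ intact costs only a factor exponential in $m$, and an exchange argument shows that most of the weight of $J$ is restored.

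This factor is too large for Theorem \ref{thm: regular}. In Section \ref{sec: regular} we enlarge most rows to subspaces instead of discarding them. An inequality of Hal\'asz type shows that this costs nothing. We then bound the effect of the rows outside $W$ by a union bound over cuts. The conclusion is that a deficiency $k$ disappears at rate $ckD$. Section \ref{sec: rank} completes the proofs.

\section{Preliminary results}

\subsection{Deficiency of a family of subspaces}
Let $H_1\etc H_m$ be subspaces of $\R^n$. For $M\subset[m]$, set
\[
H(M)=\sum_{i\in M}H_i,\qquad f(M)=|M|-\dim H(M),\qquad \Def(H)=\max_M f(M).
\]
The function $f$ is supermodular, so its maximizers are closed under unions and intersections. In particular, there are a smallest and a largest maximizer. If $H_i$ is spanned by the $i$-th row of $A$ for every $i$, then $\Def(H)=m-\rank(A)$.

\begin{lemma}\label{lem: deficiency}
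Fix $i$. Let $d_0$ and $M_0$ be the deficiency and the largest maximizer of the family $(H_l)_{l\ne i}$. Then
\[
\Def(H)=d_0+\mathbf 1\{H_i\subset H(M_0)\}.
\]
The inclusion holds if and only if $i$ belongs to the smallest maximizer of the whole family. In that case the largest maximizer is $M_0\cup\{i\}$.
\end{lemma}

\begin{proof}
If $i\notin M$, then $f(M\cup\{i\})\le f(M)+1\le d_0+1$. Equality holds throughout exactly when $f(M)=d_0$ and $H_i\subset H(M)$. Every $M$ with $f(M)=d_0$ is contained in $M_0$, and all assertions follow.
\end{proof}

Thus, given the other subspaces, the event $\Def(H)\ge k$ is empty or has the form $H_i\subset V$, possibly with $V=\R^n$. Replacing the subspaces one at a time gives the following statement.

\begin{corollary}\label{cor: replacement}
Let $(H_i)$ and $(H_i')$ be families of independent random subspaces. If $\P(H_i\subset V)\le\P(H_i'\subset V)$ for all $i$ and all subspaces $V$, then $\P(\Def(H)\ge k)\le\P(\Def(H')\ge k)$ for all $k$.
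\end{corollary}

\subsection{Reduction to random walks}
Fix nonzero real numbers $y_{ij}$. Let $Z_{ij}(t)$ be independent continuous time simple random walks on $\Z$, started at $0$ and jumping at rates $w_{ij}$. Denote by $A(t)$ the matrix with entries $y_{ij}Z_{ij}(t)$, and by $X_i(t)$ its rows.

In the rest of this section we mostly consider a single row and omit the index $i$. For a subspace $V\subset\R^n$, let
\[
\Lambda=\{z\in\Z^n: (y_jz_j)_{j}\in V\},\qquad
G=\{\theta\in\T^n:\langle\theta,z\rangle=0\text{ for all }z\in\Lambda\}.
\]
The group $\Z^n/\Lambda$ is torsion free, so $G$ is a torus. With respect to the Haar probability measure on $G$, we have $\mathbf 1_\Lambda(z)=\int_Ge^{\mathrm i\langle\theta,z\rangle}d\theta$. Therefore
\begin{equation}\label{eq: h}
h_V(t):=\P(X(t)\in V)=\int_Ge^{-t\psi(\theta)}\,d\theta,\qquad \psi(\theta)=\sum_jw_j(1-\cos\theta_j).
\end{equation}
The function $h_V$ is non-increasing and log-convex, and $h_V(0)=1$. We will use the elementary inequality
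\begin{equation}\label{eq: triangle}
\psi(\theta+\theta')\le2\psi(\theta)+2\psi(\theta').
\end{equation}

\begin{lemma}\label{lem: reduction}
Let $A$ have a profile $w$ with $w_{ij}\le p\le1/2$. Then for every $r$,
\[
\P(\rank(A)\le r)\le\sup_{(y_{ij})}\P\big(\rank(A(1-p))\le r\big).
\]
\end{lemma}

\begin{proof}
We use a Bernoulli decomposition, as in \cite{AGKW,Pol}. Each entry $a$ of weight $w$ is distributed as $x+\delta y$, where $y\neq0$ and $\delta$ is a Bernoulli$(q)$ variable independent of $(x,y)$, with $q\in[w,1/2]$.

Indeed, if $w=0$, take $x=a$, $y=1$ and $q=0$. If $w>0$ and $a$ has an atom $z$ of mass $1-q>1/2$, take $x=z$, and let $y$ be $a-z$ conditioned to be nonzero. Otherwise, let $F$ be the quantile function of $a$ and let $\zeta$ be uniform on $(0,1/2)$. Take $q=1/2$, $x=F(\zeta)$ and $y=F(\zeta+1/2)-F(\zeta)$.

Condition on all $x_{ij},y_{ij}$. A row lies in $V$ either never, or exactly when its vector $(\delta_j)$ lies in a fixed coset of $\Lambda$. Since
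\[
|1-q+qe^{\mathrm i\theta}|^2=1-2q(1-q)(1-\cos\theta)\le\exp\big(-2(1-p)w(1-\cos\theta)\big),
\]
Fourier inversion bounds the probability of this event by $h_V(1-p)$. Now apply Corollary \ref{cor: replacement}.
\end{proof}

\subsection{The probability of lying in a subspace}

\begin{lemma}[Doubling]\label{lem: doubling}
Let $J$ be independent modulo $V$. Then for all $s,t>0$,
\begin{equation}\label{eq: doubling}
h_V(4t+s)\le h_V(t)\prod_{j\in J}e^{-sw_j}\cosh(sw_j).
\end{equation}
Consequently, if $0<t\le1$ and all $w_j\le p\le 1$, then
\begin{equation}\label{eq: rate}
-\frac{h_V'(t)}{h_V(t)}\ge\max\Big(\frac18,\,1-4\sqrt p\Big)\sum_{j\in J}w_j .
\end{equation}
\end{lemma}

\begin{proof}
No nonzero element of $\Lambda$ is supported on $J$. Hence the coordinate projection $G\to\T^J$ is onto, and it maps the Haar measure to the Haar measure. Let $N$ be its kernel. For $x\in\T^J$, let $F_t(x)$ be the average of $e^{-t\psi}$ over the fiber above $x$, so that $h_V(t)=\int F_t(x)\,dx$.

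Let $\theta$ minimize $\psi$ on the fiber above $x$. The fiber above $2x$ is $2\theta+N$. By \eqref{eq: triangle}, for every $\nu\in N$,
\[
\psi(2\theta+\nu)\le2\psi(\theta)+2\psi(\theta+\nu)\le4\psi(\theta+\nu).
\]
Averaging over $\nu$ gives $F_{4t}(x)\le F_t(2x)$. On the fiber above $x$ we also have $\psi\ge\sum_{j\in J}w_j(1-\cos x_j)$. Thus
\[
h_V(4t+s)\le\int F_t(2x)\prod_{j\in J}e^{-sw_j(1-\cos x_j)}\,dx .
\]
The function $F_t(2x)$ is invariant under each shift $x_j\mapsto x_j+\pi$. Averaging over these shifts turns the $j$-th factor into $e^{-sw_j}\cosh(sw_j\cos x_j)$. Since $\int F_t(2x)\,dx=h_V(t)$, we obtain \eqref{eq: doubling}.

By log-convexity and the bound $\log\cosh x\le x^2/2$,
\[
-\frac{h_V'(t)}{h_V(t)}\ge\frac{\log h_V(t)-\log h_V(4t+s)}{3t+s}\ge\frac{s}{3+s}\Big(1-\frac{sp}2\Big)\sum_{j\in J}w_j .
\]
The choices $s=1$ and $s=p^{-1/2}$ give \eqref{eq: rate}.
\end{proof}

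The next two lemmas are needed only for Theorem \ref{thm: regular}. The first follows the method of Hal\'asz \cite{Halasz}. It uses Kneser's theorem \cite{Kneser}: a nonempty compact subset $B$ of a torus satisfies $|B+B|\ge\min(1,2|B|)$, where $|\cdot|$ is the Haar probability measure.

\begin{lemma}\label{lem: Halasz}
Let $\omega=\sum_{j:\,e_j\notin V}w_j$. Then $-h_V'(t)/h_V(t)\ge\frac1{64}\min(\omega,1/t)$ for all $t>0$.
\end{lemma}

\begin{proof}
Assume that $\omega>0$. The number $x=-h_V'(t)/h_V(t)>0$ is the mean of $\psi$ under the probability density $e^{-t\psi}/h_V(t)$. By Markov's inequality, $B=\{\theta\in G:\psi(\theta)\le8x\}$ satisfies $|B|\ge\frac78h_V(t)$. By \eqref{eq: triangle}, $\psi\le32x$ on $B+B$.

The Haar mean of $\psi$ is $\omega$. So either $32x\ge\omega$, or $B+B$ is a proper closed subset of $G$. In the second case, Kneser's theorem gives $h_V(t)\ge e^{-32xt}\cdot\frac74h_V(t)$, whence $32xt\ge\log(7/4)>1/2$.
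\end{proof}

The second is a correlation inequality of Ginibre type \cite{Ginibre}.

\begin{lemma}\label{lem: correlation}
For any subspaces $V,V'$, we have $h_{V\cap V'}(t)\ge h_V(t)h_{V'}(t)$.
\end{lemma}

\begin{proof}
Let $\theta,\theta'$ be independent and Haar distributed on the tori corresponding to $V$ and $V'$. Then $h_{V\cap V'}(t)=\E e^{-t\psi(\theta+\theta')}=\E e^{-t\psi(\theta-\theta')}$. Since $1-\cos a\cos b\le(1-\cos a)+(1-\cos b)$, we have
\[
\tfrac12\big(\psi(\theta+\theta')+\psi(\theta-\theta')\big)\le\psi(\theta)+\psi(\theta').
\]
The claim follows from the convexity of the exponential.
\end{proof}

\section{Arbitrary profiles}\label{sec: arbitrary}

In this section we fix an integer $L\ge2$ and assume that $w_{ij}\le p<1/25$. Let $M\subset[m]$ contain each row independently with probability $1/L$. For $W\subset[m]$ and a subspace $V\subset\R^n$, define
\begin{equation}\label{eq: g}
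g(W,V)=\max\{w(W,J):\ J\text{ is independent modulo }V\}.
\end{equation}
We begin with a deterministic matrix.

\begin{lemma}[Exchange]\label{lem: exchange}
Let $x_1\etc x_m\in\R^n$ have nullity $k\ge1$. Let $W$ be the set of indices which occur with a nonzero coefficient in some linear relation between these vectors. Write $V_S=\Span(x_i:i\in S)$. Then
\[
\E\big[g(W,V_M)\mid W\subset M\big]\ge\Big(1-\frac1L\Big)\kappa(m-k).
\]
\end{lemma}

\begin{proof}
Let $J$ be a basis modulo $V_W$. Since $\dim V_W=|W|-k$, we have
\[
(m-|W|)+(n-|J|)=m-k,
\]
and so $w(W,J)\ge\kappa(m-k)$.

The vectors $(x_i)_{i\notin W}$ are linearly independent in $\R^n/V_W$. Their coordinates in the basis $(e_j)_{j\in J}$ form a matrix $B$ of full row rank. Split $[m]\setminus W$ into parts $T_1\etc T_L$, assigning the indices independently and uniformly. Apply the Laplace expansion along these parts to a nonzero maximal minor of $B$. It yields disjoint sets $\Pi_1\etc\Pi_L\subset J$ such that each submatrix $B_{T_a\times\Pi_a}$ is square and invertible.

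It follows that $J\setminus\Pi_a$ is independent modulo $V_{W\cup T_a}$. Hence
\[
\sum_{a=1}^Lg(W,V_{W\cup T_a})\ge\sum_{a=1}^Lw(W,J\setminus\Pi_a)\ge(L-1)\,w(W,J).
\]
Each set $W\cup T_a$ is distributed as $M$ conditioned to contain $W$, which proves the lemma.
\end{proof}

Now take $M$ independent of $A(t)$, and let $W$ and $V_S$ refer to the rows of $A(t)$. For $k\ge1$, set
\[
\EE_k=\{\rank(A(t))=m-k,\ W\subset M\},\qquad\Phi_k(t)=\P(\EE_k).
\]
It is important that the rank is prescribed exactly, because this allows us to use Lemma \ref{lem: exchange}. The price is the term $m/t$ below.

\begin{proposition}\label{prop: ODE}
For $0<t\le1$,
\[
\Phi_k'(t)\le\Big(\frac mt-(1-4\sqrt p)\Big(1-\frac1L\Big)\kappa(m-k)\Big)\Phi_k(t).
\]
\end{proposition}

\begin{proof}
Give each row its own time variable $t_i$. The law of a row is continuously differentiable in total variation. Thus $\Phi_k'(t)$ is the sum of the partial derivatives in $t_i$, evaluated at $t_1=\dots=t_m=t$.

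Fix $i$, and condition on $M$ and on the other rows. Let $k'$ be the nullity of these rows. The event $\EE_k$ is empty unless $k'\in\{k-1,k\}$.

\emph{Case $k'=k$.} If $\EE_k$ is nonempty, it is the event $X_i\notin V$, where $V$ is the span of the other rows. On this event $i\notin W$. The function $1-h_V$ is concave and vanishes at zero, so its derivative at $t$ is at most $(1-h_V(t))/t$.

\emph{Case $k'=k-1$.} The event $\EE_k$ is empty unless $i\in M$ and the rows in $M\setminus\{i\}$ have nullity $k-1$. If these conditions hold, it is the event $X_i\in V$, where $V=V_{M\setminus\{i\}}$. On this event $i\in W$ and $V=V_M$. By \eqref{eq: rate},
\[
h_V'(t)\le-(1-4\sqrt p)\,g(\{i\},V)\,h_V(t).
\]

Take expectations and sum over $i$. Since $\sum_{i\in W}g(\{i\},V_M)\ge g(W,V_M)$, we get
\[
\Phi_k'(t)\le\frac mt\Phi_k(t)-(1-4\sqrt p)\E\big[g(W,V_M)\mathbf 1_{\EE_k}\big].
\]
It remains to condition on $A(t)$ and apply Lemma \ref{lem: exchange}.
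\end{proof}

\section{Regular profiles}\label{sec: regular}

Throughout this section the assumptions of Theorem \ref{thm: regular} hold. Replacing $w$ by $w/2$ and adjusting the constants, we assume that $w_{ij}\le1/2$. Set
\[
\eta=2^{-10},\qquad\gamma=\eta/4,\qquad\tau=\gamma^{64}/2,\qquad\lambda=\tau/128 .
\]
The constant $C$ is chosen large in terms of these numbers.

\subsection{Releasing the rows}
Declare each row \emph{released} independently with probability $1-\gamma$. Let $S_i\subset[n]$ contain each $j$ independently with probability $1-e^{-\tau w_{ij}}$. All these choices are independent of each other and of the walks. Define
\[
H_i(t)=\begin{cases}\Span(X_i(t))+\R^{S_i}&\text{if $i$ is released},\\ \Span(X_i(t))&\text{otherwise},\end{cases}
\]
and let $\Psi_k(t)=\P(\Def(H(t))\ge k)$.

\begin{lemma}\label{lem: release}
We have $\P(\rank(A(1/2))\le n-k)\le\Psi_k(\tau)$.
\end{lemma}

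\begin{proof}
Fix a row and a subspace $V$, and let $\omega$ be as in Lemma \ref{lem: Halasz}. For $t\ge\tau$ we have $\min(\omega,1/t)\ge\min(\tau\omega,1)/t$. Integrating over $[\tau,1/2]$ gives
\[
\frac{h_V(1/2)}{h_V(\tau)}\le\gamma^{\min(\tau\omega,1)}\le\max(\gamma,e^{-\tau\omega})\le\gamma+(1-\gamma)e^{-\tau\omega}.
\]
The right side multiplied by $h_V(\tau)$ equals $\P(H_i(\tau)\subset V)$. Apply Corollary \ref{cor: replacement}.
\end{proof}

From now on, $W$ and $M$ denote the smallest and the largest maximizer of the family $H(t)$, and $V=H(M)$. For a fixed subspace $V_0$, the probability of $H_i(t)\subset V_0$ is $h_{V_0}(t)$ times a factor not depending on $t$. We differentiate row by row as in Proposition \ref{prop: ODE}. Lemma \ref{lem: deficiency} and \eqref{eq: rate} give
\begin{equation}\label{eq: Psi}
-\Psi_k'(t)\ge\frac18\E\big[g(W,V)\,\mathbf 1\{\Def(H(t))=k\}\big],\qquad0<t\le1 .
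\end{equation}

\subsection{Counting cuts}
For a set $U$ of columns, let
\[
\partial(U)=\sum_{l=1}^n\min\big(w(l,U),w(l,U^c)\big),\qquad\ZZ=\sum_{U\subset[n]}e^{-\lambda\partial(U)/2}.
\]
We estimate $\ZZ$ by a contraction argument familiar from network reliability, see \cite{Karger}.

\begin{lemma}\label{lem: cuts}
We have $\ZZ\le2^{4n/D+1}$. In case (b) of Theorem \ref{thm: regular}, $\ZZ\le4$.
\end{lemma}

\begin{proof}
The number $\partial(U)$ is the weight of the edges leaving the vertex set $U\cup\{l:w(l,U)>D/2\}$. Open each edge $(i,j)$ at an independent exponential time of rate $w_{ij}$, and let $N(s)$ be the number of components at time $s$. The number of vertex sets with no open outgoing edge is $2^{N(s)}$. Hence $\ZZ\le\E2^{N(\lambda/2)}$.

A component with at most $D/2$ vertices has outgoing weight at least $D/2$, and there are at most $N_0=\lfloor4n/D\rfloor$ larger components. Thus $N$ decreases at rate at least $a(N-N_0)$, where $a=D/4$. In case (b) the same holds with $N_0=1$ and with $a$ equal to half of the edge connectivity.

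Therefore $(N(s)-N_0)_+$ is stochastically dominated by the number of survivors among $2n$ particles dying independently at rate $a$. This gives $\ZZ\le2^{N_0}(1+e^{-a\lambda/2})^{2n}\le2^{N_0+1}$.
\end{proof}

\subsection{The rate at which the deficiency decreases}

\begin{proposition}\label{prop: gain}
Let $t\in[\tau/2,\tau]$, and let $k\ge1$ satisfy $e^{\lambda kD/2}\ge8\ZZ$. Conditionally on $\Def(H(t))=k$, we have $g(W,V)\ge\eta kD/2$ with probability at least $1/2$.
\end{proposition}

\begin{proof}
\emph{Step 1. Conditioning.}
Fix a set $W$ and subspaces $(H_i)_{i\in W}$ such that $f(W)=k$ and $f(W')<k$ for all $W'\subsetneq W$. Given these data, the deficiency is $k$ with smallest maximizer $W$ exactly on the event $\EE=\{\Def(H)\le k\}$. Let $\Q$ be the law of the rows outside $W$ conditioned on $\EE$. It suffices to prove the claim under $\Q$.

Let $R$ and $B$ be the sets of released and unreleased rows outside $W$. The event $\EE$ is increasing in $R$ and in the sets $S_l$. Harris' inequality states that an increasing and a decreasing event are negatively correlated under a product measure \cite{Harris}. Together with the bound $\E e^{w(B,j)}\le e^{2\gamma D}$, it shows that
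\begin{equation}\label{eq: columns}
w(B,j)\le\eta D\qquad\text{for all }j
\end{equation}
fails with $\Q$-probability at most $ne^{-\eta D/2}\le1/4$. Condition on a set $B$ satisfying \eqref{eq: columns}.

\smallskip
\emph{Step 2. An exposure process.}
Fix a set $U$ of columns such that $w(W,j)\le\eta D$ for all $j\in U$. Put $u_l=w(l,U)/D$, so that $\sum_{l\in[n]}u_l=|U|$. Split $B$ into the \emph{heavy} rows $B_1=\{l\in B:u_l>1/4\}$ and the \emph{light} rows $B_0=B\setminus B_1$. For $j\in U$, define the cost
\[
\omega_j=w(W\cup B_0,j)/D\le2\eta,
\]
and write $\omega(S)=\sum_{j\in S}\omega_j$.

We expose the heavy rows, then the light rows, and then the sets $S_l$ for $l\in R$. Each row $l$ is offered a set $\Gamma_l\subset U$ determined by the past. It then succeeds or fails, and $\sigma_l$ denotes the indicator of success.

A released row is offered $\Gamma_l=U$, and succeeds if $S_l\cap U\ne\varnothing$.

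For the rows of $B$ we maintain a set $\Pi\subset U$ of pivots, initially empty. The span $F$ of the successful rows exposed so far will project isomorphically onto $\R^\Pi$. Row $l$ is offered a set $\Gamma_l\subset U\setminus\Pi$. It fails if the projection of $X_l$ onto $\R^{\Pi\cup\Gamma_l}$ lies in the projection of $F$. Otherwise there is $j\in\Gamma_l$ such that $F+\Span(X_l)$ projects isomorphically onto $\R^{\Pi\cup\{j\}}$, and we add the least such $j$ to $\Pi$.

A light row is offered $\Gamma_l=U\setminus\Pi$. For the heavy rows we use a pessimistic estimator in the style of \cite{Raghavan}. Start with $\phi_i=1$ for all $i\in[n]$. At the turn of a heavy row $l$, consider the probability vector $\pi^l_j=w_{lj}/(Du_l)$ on $U$, and let $\beta_i^l=\sum_j\pi_j^lw_{ij}$. Multiply each $\phi_i$ by $e^{-8\beta^l_i}$, and then offer
\[
\Gamma_l=\Big\{j\in U\setminus\Pi:\ \omega_j\le4\sum_{j'}\pi^l_{j'}\omega_{j'},\quad\sum_i\phi_iw_{ij}\le4\sum_i\phi_i\beta^l_i\Big\}.
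\]
If the row succeeds with pivot $j$, multiply each $\phi_i$ by $e^{w_{ij}}$.

Since $e^{w_{ij}}\le1+2w_{ij}$ and $1+8\beta\le e^{8\beta}$, the sum $\sum_i\phi_i$ does not increase during a turn. By \eqref{eq: columns}, $\sum_{l\in B_1}\pi_j^l\le4\eta$ for each $j$, so $\sum_{l\in B_1}\beta_i^l\le4\eta D$. Hence, while the heavy rows are being exposed,
\[
w(i,\Pi)\le\log n+32\eta D\le D/16\qquad\text{for all }i.
\]
It follows that $\pi^l(\Pi)\le1/4$. By Markov's inequality, each of the two inequalities defining $\Gamma_l$ excludes $\pi^l$-mass at most $1/4$.

Write $v_l=w(l,\Gamma_l)/D$, and let $\Pi_1$ be the set of pivots of the heavy rows. We have shown that
\begin{equation}\label{eq: heavy}
v_l\ge u_l/4\quad\text{for }l\in B_1\cup R,\qquad\qquad\omega(\Pi_1)\le16\eta\,\omega(U).
\end{equation}

\smallskip
\emph{Step 3. Failures are rare.}
We claim that, given the past, row $l$ fails with $\Q$-probability at most $e^{-\tau Dv_l/4}$.

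First ignore the conditioning on $\EE$. A released row fails with probability $e^{-\tau Dv_l}$. For $l\in B$ we use Odlyzko's argument \cite{Odlyzko}: given the coordinates in $\Pi$, failure prescribes all coordinates in $\Gamma_l$. By the parity of the number of jumps, each atom of $Z_{lj}(t)$ has mass at most $e^{-tw_{lj}}\cosh(tw_{lj})\le e^{-tw_{lj}/2}$. This gives the stated bound.

Conditioning on $\EE$ can only decrease these probabilities. To see this, fix all variables except the one being exposed. If $l\in R$, then $\EE$ is increasing in $S_l$ and failure is decreasing, so Harris' inequality applies. If $l\in B$, failure means that $X_l$ lies in a subspace determined by the past. By Lemma \ref{lem: deficiency}, the complement of $\EE$ is empty or also says that $X_l$ lies in a subspace. So Lemma \ref{lem: correlation} applies. Integrating over the unexposed variables proves the claim.

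Put $a_l=1/2$ for $l\in B_0$ and $a_l=1$ for $l\in B_1\cup R$, and define
\[
Y_l=a_l\big(\min(1,8v_l)-\sigma_l\big),\qquad\Xi(U)=\sum_{l\notin W}Y_l .
\]
Recall that $\tau/4=32\lambda$, and consider the conditional mean of $e^{\lambda DY_l}$ given the past. If $v_l\ge1/16$, success contributes at most $1$ and failure at most $e^{\lambda D-2\lambda D}$. If $v_l<1/16$, failure contributes at most $e^{8\lambda Dv_l-32\lambda Dv_l}\le1$ and success at most $e^{-\lambda D/4}$. Therefore
\[
\E_\Q e^{\lambda D\,\Xi(U)}\le(1+e^{-\lambda D/4})^n\le2 .
\]
By Markov's inequality and the union bound, outside an event of probability $2\ZZ e^{-\lambda kD/2}\le1/4$ we have
\begin{equation}\label{eq: Xi}
\Xi(U)\le\frac k2+\frac{\partial(U)}{2D}\qquad\text{for all sets $U$ allowed in Step 2}.
\end{equation}

\smallskip
\emph{Step 4. A dimension count.}
Assume \eqref{eq: Xi}, and apply it to
\[
U=\{j:\ e_j\notin V,\ w(W,j)\le\eta D\}.
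\]
Let $\Pi$ be the final set of pivots for this $U$. A successful released row has $H_l\not\subset V$, so it is not in $M$. Hence
\[
\dim V=|M|-k\le n-k-\sum_{l\in R}\sigma_l .
\]

Adding a row with $\dim H_l\le1$ to a set does not decrease $f$. So $B\subset M$, and $V$ projects onto $\R^\Pi$. We can therefore choose a basis $J$ modulo $V$ which is disjoint from $\Pi$. Every $j\in J\setminus U$ has $w(W,j)>\eta D$, and every $j\in U$ has $w(W,j)\le\eta D$. Thus
\begin{align*}
\dim V=n-|J|&=|\Pi|+|U^c|+|U\setminus(\Pi\cup J)|-|J\setminus U|\\
&\ge|\Pi|+|U^c|+\frac{w(W,U\setminus\Pi)-w(W,J)}{\eta D}.
\end{align*}
Comparing the two bounds, and using $|\Pi|=\sum_{l\in B}\sigma_l$ and $1/\eta\ge2$, we get
\begin{equation}\label{eq: count}
\frac{g(W,V)}{\eta D}\ge k-|U|+\Sigma,\qquad\text{where}\quad\Sigma=\sum_{l\notin W}\sigma_l+\frac{2w(W,U\setminus\Pi)}D .
\end{equation}

Let $\mu_l=\min(u_l,1-u_l)$, so that $\sum_l\mu_l=\partial(U)/D$. For $l\in B_1\cup R$, \eqref{eq: heavy} gives
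\[
\sigma_l\ge\min(1,2u_l)-Y_l=u_l+\mu_l-Y_l.
\]
For $l\in B_0$ we have $w(l,U\setminus\Pi)/D\le v_l\le1/4$, and so
\[
\sigma_l\ge\frac{\sigma_l}2+\frac{2w(l,U\setminus\Pi)}D-Y_l .
\]
Summing these inequalities yields
\[
\Sigma\ge\sum_{l\in B_1\cup R}(u_l+\mu_l)+\frac12|\Pi\setminus\Pi_1|+2\omega(U\setminus\Pi)-\Xi(U).
\]
By \eqref{eq: heavy} and the bound $\omega_j\le2\eta$, we have $2\omega(\Pi)\le\frac12|\Pi\setminus\Pi_1|+\frac12\omega(U)$. Also, $\omega(U)=\sum_{l\in W\cup B_0}u_l$ and $\mu_l\le u_l$. Therefore
\[
\Sigma\ge\sum_{l\in B_1\cup R}(u_l+\mu_l)+\frac32\sum_{l\in W\cup B_0}u_l-\Xi(U)\ge|U|+\frac{\partial(U)}{2D}-\Xi(U)\ge|U|-\frac k2 .
\]
Now \eqref{eq: count} gives $g(W,V)\ge\eta kD/2$. The exceptional events in \eqref{eq: columns} and \eqref{eq: Xi} have total probability at most $1/2$, which completes the proof.
\end{proof}

\section{Rank of a random matrix}\label{sec: rank}

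\begin{proof}[Proof of Theorem \ref{thm: main}]
We first prove \eqref{eq: main2}. We may assume that $r<m$ and $0<p<1/25$, since otherwise the bound is trivial. By Lemma \ref{lem: reduction}, it suffices to consider $A(1-p)$.

For $k\ge m-r$ we have $\kappa(m-k)\ge\kappa(r)$. Integrating the inequality of Proposition \ref{prop: ODE} from $1/L$ to $1-p$ gives
\[
\Phi_k(1-p)\le L^m\exp\Big(-(1-4\sqrt p)\Big(1-\frac1L\Big)\Big(1-p-\frac1L\Big)\kappa(r)\Big)\Phi_k(1/L).
\]
The product of the three factors in front of $\kappa(r)$ is at least $1-5\sqrt p-2/L$. Since $W\subset M$ has conditional probability at least $L^{-m}$,
\[
\P\big(\rank(A(1-p))=m-k\big)\le L^m\Phi_k(1-p).
\]
Sum over $k\ge m-r$ and use $\sum_k\Phi_k(1/L)\le1$ to obtain \eqref{eq: main2}.

To get \eqref{eq: main1}, apply \eqref{eq: main2} to the profile $w/400$, with $p=1/400$ and $L=4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: LDP}]
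Let $p=\max w_{ij}\le 1/2$. A block attaining $\kappa(r)$ vanishes with probability $\prod(1-w_{ij})\ge\exp(-\kappa(r)/(1-p))$. The opposite estimates follow from \eqref{eq: main1}, and from \eqref{eq: main2} with $L$ tending to infinity slowly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: regular}]
By Lemma \ref{lem: cuts}, in either case Proposition \ref{prop: gain} applies to every integer $j\ge k$. Together with \eqref{eq: Psi}, it gives
\[
-\Psi_j'(t)\ge\frac{\eta jD}{32}\,\P\big(\Def(H(t))=j\big),\qquad j\ge k,\quad t\in[\tau/2,\tau].
\]
Consider
\[
\Theta(t)=\E\binom{\Def(H(t))}k=\sum_{j\ge k}\binom{j-1}{k-1}\Psi_j(t).
\]
The identity $j\binom{j-1}{k-1}=k\binom jk$ shows that $\Theta'\le-\frac{\eta kD}{32}\Theta$. Hence
\[
\Psi_k(\tau)\le\Theta(\tau)\le\binom nk\exp\Big(-\frac{\eta\tau kD}{64}\Big)\le\exp(-ckD),
\]
because $D\ge C\log n$. Lemmas \ref{lem: reduction} and \ref{lem: release} finish the proof.
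\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: band}]
Consider the bipartite graph on two copies of $\Z/2n\Z$ in which $x$ and $y$ are adjacent if their cyclic distance is at most $b$. It is connected and vertex-transitive. By Mader's theorem \cite{Mader}, its edge connectivity equals its degree $2b+1$.

Fold each copy of $\Z/2n\Z$ onto $[n]$ by identifying $x$ with $1-x$. Let $w_{ij}$ be $p/4$ times the number of edges mapped to $(i,j)$. Then $w_{ij}\le p$, and $w_{ij}=0$ for $|i-j|>b$, so $w$ is a profile of $A$. All its row and column sums equal $p(2b+1)/2$. Pulling a cut back to the unfolded graph shows that its edge connectivity is at least $p(2b+1)/4$. Apply Theorem \ref{thm: regular}(b).
\end{proof}

We conclude with the application to sparse group testing matrices.

\begin{lemma}\label{lem: submatrices}
Let $A$ be an $m\times n$ matrix with independent Bernoulli$(q)$ entries. Assume that $q\to0$, that $n/m\to\infty$, and that $\ell:=q^{-1}\log(n/m)\le m/2$. Then with probability tending to one, the minimal rank of an $m\times m$ submatrix of $A$ is $m-(1+o(1))\ell$.
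\end{lemma}

\begin{proof}
Fix $\e\in(0,1/2)$, and let $k=\lceil(1+\e)\ell\rceil$. For each $m\times m$ submatrix, $\kappa(m-k)=qkm$. By \eqref{eq: main2} and the union bound, the probability that some such submatrix has rank at most $m-k$ does not exceed
\[
\Big(\frac{eL^2n}m\Big)^m\exp\Big(-\Big(1-5\sqrt q-\frac2L\Big)(1+\e)\,m\log\frac nm\Big).
\]
This tends to zero if $L$ is a large constant depending on $\e$.

Now let $k=\lfloor(1-\e)\ell\rfloor$. The number of columns vanishing in the first $k$ rows is binomial, with mean $n(1-q)^k\ge m(n/m)^{\e/2}$ for small $q$. With probability tending to one there are at least $m$ such columns. They form a submatrix of rank at most $m-k$.
\end{proof}

\end{document}
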